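\documentclass[reqno,12pt]{amsart}
\usepackage[margin=0.85in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}
\renewcommand{\Im}{\operatorname{Im}}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Sine}{\mathrm{Sine}_\beta}

\title[Renormalized operator limits of Wigner matrices]{Renormalized operator limits of Wigner matrices and their almost sure level statistics}
\author{Claude}
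\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $W_n$ be the normalized corners of an infinite Wigner matrix with finite fourth moment, written in an eigenbasis of a self-adjoint operator $D$. We show that the truncations of $D+\sqrt n\,W_n$, shifted by constants, have a self-adjoint limit $\W$ on the original Hilbert space if and only if the resolvent of $D$ is Hilbert--Schmidt. For real Gaussian entries, $\W$ is $D$ plus the integral operator whose kernel is the mixed derivative of one symmetrized Brownian sheet. We then study the spectrum of this one operator. If the entries have all moments and the counting function of $D$ is $\kappa T^\gamma+O(T^{\gamma-\delta})$ with $1<\gamma<2$ and $\delta>0$, then almost surely the unfolded spacings of $\W$ follow the Gaudin--Mehta law. This covers the Laplacian of every closed Riemannian three-manifold, perturbed by a white noise kernel of arbitrarily small strength. For $\gamma\ge2$ there is no limit, and for $\gamma<1$ the levels can be asymptotically equally spaced.
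\end{abstract}

\section{Introduction}

Wigner introduced random matrices to describe the highly excited levels of a heavy nucleus. A nucleus has one Hamiltonian, acting on an infinite dimensional space, and its spacing distribution is found by moving up its spectrum. His paper \cite{Wig} accordingly begins with an infinite matrix: a growing diagonal, bordered by a band of random signs. The universality theory that followed \cite{EY} concerns sequences of finite matrices instead. It is natural to ask whether Wigner matrices converge to one operator, and whether the levels of that operator obey the random matrix laws.

One answer passes through one dimensional models. The stochastic Airy operator \cite{RRV} and the $\Sine$ operator \cite{VV} have the local limits of the Gaussian ensembles as their spectra, and Kwak \cite{Kw} has recently obtained the former from general Wigner matrices. These limits act in coordinates that depend on the matrix. Banerjee \cite{Ban} asked for a limit in fixed coordinates, so that the eigenvectors are not lost. He regards $W_n$ as a kernel on $[0,1]$ and observes that it sends a function to a normalized white noise, which in the limit is orthogonal to all of $L^2[0,1]$. He therefore enlarges the space, using countably many Brownian sheets, and obtains a bounded operator with semicircular spectral measures. That operator does not see individual eigenvalues, and he proposes looking for operators at finer resolution.

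In this article we construct such an operator, without enlarging the space. We keep the entries of order one and add a confining term $D$, as Wigner did, but we do not restrict the entries to a band. The infinite matrix $X$ then maps no basis vector into the space, so $D+X$ has no direct meaning. We prove the following.
\begin{enumerate}[(1)]
\item For entries with four moments, $D+X$ can be defined by adding a constant, possibly infinite, if and only if $D$ has Hilbert--Schmidt resolvent. The truncated resolvents then converge almost surely in Hilbert--Schmidt norm, so eigenvalues and eigenspaces converge (Theorem \ref{thm:exist}).
\item For entries with all moments, and $D$ obeying a Weyl law of exponent $1<\gamma<2$ with a power saving remainder, almost every realization of the limit $\W$ has the Gaudin--Mehta spacing distribution (Theorem \ref{thm:as}).
\end{enumerate}
The second statement is our main result. The operator and the strength of the noise are fixed, and nothing is averaged over the noise. Nothing is assumed about the local structure of the spectrum of $D$. For example, $D$ may be the Laplacian of the round three-sphere or of a flat three-torus.

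We now compare this with earlier work. The need for an infinite constant, and the threshold at dimension four, are familiar from the continuous Anderson Hamiltonian \cite{AC,Lab}, where the noise is a potential. For Gaussian entries the eigenvalues of our truncations are a Dyson Brownian motion at a fixed time, whose infinite particle limits are studied in \cite{KT,AL}. Finite matrices $D+X$ form the Rosenzweig--Porter model. Its local statistics for Gaussian $X$ and regular $D$ follow from \cite{LSY}, and its eigenvectors are studied in \cite{vSW,Ben} and, for arbitrary $D$, in \cite{CEH}. Universality for deformations of the same size as $X$ is proved in \cite{EKS}, which we use, and a version for a single large matrix in \cite{CES}. One dimensional Schr\"odinger operators with random matrix statistics appear in \cite{KVV}. For random perturbations of Laplacians, \cite{CG} proves quantum unique ergodicity and \cite{Moy} treats smoothed spectral statistics. We know of no earlier almost sure spacing theorem for a perturbed Laplacian in dimension three. Our perturbation is nonlocal, so the result does not bear on the conjecture of \cite{BGS} for the Laplacian itself. We also do not treat the spectral edge.

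The proofs rest on three observations. First, as rows are added, the correctly shifted resolvent is a Hilbert space valued martingale up to a summable error. At real spectral parameters the same computation gives the inertia of the matrix. Second, this inertia opens a spectral gap for the levels of $D$ that are far from a given energy. These levels can then be eliminated, leaving a Wigner matrix with a bounded deformation. The elimination follows the eigenvalue curves of a Schur complement, as in the mean field reduction of \cite{BEYY}. A covering argument shows that it applies at most energies. Third, averages along the spectrum concentrate, at a rate which is a negative power of the energy when $\gamma<2$.

\section{Notations and organization}

We use the following notations.
\begin{enumerate}
\item $\mathcal H$ is a Hilbert space with an orthonormal basis $(e_j)_{j\ge1}$, and $D$ is the self-adjoint operator with $De_j=d_je_j$. We put $N(T)=\#\{j:|d_j|\le T\}$.
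\item $\|\cdot\|$, $\|\cdot\|_\HS$ and $\|\cdot\|_\tr$ are the operator, Hilbert--Schmidt and trace norms. The norm $\|\cdot\|_{L^p}$ refers to the underlying probability space.
\item $\mathbb C_+$ is the open upper half plane. A dyadic number is an element of $2^{\mathbb Z}$.
\item $\Sine$ is the bulk point process of the GOE ($\beta=1$) or the GUE ($\beta=2$), with intensity one. Its spacing density, the Gaudin--Mehta density, is $p_\beta$. The gap of $\Sine$ containing the origin has density $sp_\beta(s)$.
\item Constants $c,C$ may change from line to line and may depend on the laws of the entries.
\end{enumerate}
Section \ref{sec:wig} introduces the matrices. Section \ref{sec:obj} defines the notion of convergence and the limiting density of states. The results are stated in Section \ref{sec:res} and proved in Section \ref{sec:proofs}.

\section{Wigner matrices}\label{sec:wig}

\begin{definition}
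An \emph{infinite Wigner matrix} is an array $X=(x_{jk})_{j,k\ge1}$ with $x_{kj}=\bar x_{jk}$, whose entries with $j\le k$ are independent and centred. The entries with $j<k$ have a common law, with $\E|x_{12}|^2=1$ and $\E|x_{12}|^4<\infty$. The diagonal entries have a common law, with $0<\E x_{11}^2<\infty$. Either all entries are real ($\beta=1$), or $\E x_{12}^2=0$ ($\beta=2$).
\end{definition}

Let $X_n=\sqrt n\,W_n$ and $D_n$ be the $n\times n$ corners of $X$ and $D$, acting on the span of $e_1,\dots,e_n$. Define
\[
c_n=\sum_{j\le n}\frac{d_j}{1+d_j^2},\qquad H_n=D_n+X_n+c_n,\qquad G_n(z)=(H_n-z)^{-1}.
\]
Inverses of finite matrices are extended by zero to all of $\mathcal H$.

The basic example is $\mathcal H=L^2[0,1]$ with a real basis $(e_j)$. Let $B$ be a Brownian sheet and $\Gamma(x,y)=(B(x,y)+B(y,x))/\sqrt2$, as in \cite{Ban}. The integrals
\[
x_{jk}=\iint e_j(x)e_k(y)\,d\Gamma(x,y)
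\]
are Gaussian with variance $1+\delta_{jk}$, and they form an infinite Wigner matrix. It is the matrix of the white noise kernel $\partial_x\partial_y\Gamma$, and its law does not depend on the basis. The same construction works on $L^2$ of a manifold. For other entry laws the choice of eigenbasis is part of the model.

\section{The limiting objects}\label{sec:obj}

\subsection{The notion of convergence}
\begin{definition}
Let $\W$ be a self-adjoint operator on $\mathcal H$. We write $H_n\rightsquigarrow\W$ if $\|G_n(z)-(\W-z)^{-1}\|_\HS\to0$ for all $z\in\mathbb C\setminus\mathbb R$.
\end{definition}
In this case $\W$ has discrete spectrum. If the endpoints of a bounded interval are not eigenvalues of $\W$, then the spectral projections of $H_n$ for that interval converge in norm, and so do the eigenvalues in it.

\subsection{The density of states}
In this subsection we assume
\begin{equation}\label{eq:HS}
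\sum_j\frac1{1+d_j^2}<\infty .
\end{equation}
Define
\[
\sigma(w)^2=\sum_j\frac1{|d_j-w|^2},\qquad h(w)=w-\sum_j\Big(\frac1{d_j-w}-\frac{d_j}{1+d_j^2}\Big),
\]
and let $\sigma_n,h_n$ be the same expressions with $j\le n$. Put $\Omega=\{w\in\overline{\mathbb C}_+:\sigma(w)\le1\}$. Note that $\sigma(iy)\to0$ as $y\to\infty$. The following identities are immediate, and they also hold for $h_n,\sigma_n$:
\begin{gather}
\Im h(w)=(1-\sigma(w)^2)\Im w,\qquad \frac{h(w)-h(w')}{w-w'}=1-\sum_j\frac1{(d_j-w)(d_j-w')},\label{eq:id1}\\
\Re\frac{h(w)-h(w')}{w-w'}=1-\frac{\sigma(w)^2+\sigma(w')^2}2+\frac12\sum_j\Big|\frac1{d_j-w}-\frac1{d_j-\overline{w'}}\Big|^2.\label{eq:id2}
\end{gather}
The next lemma is Biane's description \cite{Bia} of free convolution with a semicircle, for a measure of infinite mass.

\begin{lemma}\label{lem:omega}
The map $h:\Omega\to\overline{\mathbb C}_+$ is a homeomorphism. Its inverse $\omega$ is analytic in $\mathbb C_+$, and $\omega(z)=z+o(|z|)$ at infinity. For real $E$ put $v(E)=\Im\omega(E)$ and $\varrho(E)=v(E)/\pi$. Then $\sigma(\omega(E))=1$ whenever $v(E)>0$. Moreover $1/(d_j-\omega(z))$ is the Stieltjes transform of the probability measure
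\[
\mu_j(dE)=\frac{\varrho(E)\,dE}{|d_j-\omega(E)|^2},\qquad\text{and}\qquad \sum_j\mu_j(dE)=\varrho(E)\,dE .
\]
\end{lemma}
\begin{proof}
The set $\Omega$ is closed and has distance at least $1$ from each $d_j$. So $h$ is continuous on $\Omega$. It takes values in $\overline{\mathbb C}_+$ by \eqref{eq:id1}, and it is injective by \eqref{eq:id2}. Taking $w'=iy$ in \eqref{eq:id1} gives $|h(w)-w|\le\sigma(iy)|w|+C_y$ on $\Omega$. Hence $h(w)=w+o(|w|)$, the map is proper, and $h(\Omega)$ is closed. The set $h(\Omega)\cap\mathbb C_+$ is the image of the nonempty open set $\{w\in\mathbb C_+:\sigma(w)<1\}$. It is therefore open as well, and equals $\mathbb C_+$. This proves the assertions on $\omega$, and \eqref{eq:id1} gives $\sigma(\omega(E))=1$ when $v(E)>0$.

The function $1/(d_j-\omega(z))$ is bounded and continuous on $\overline{\mathbb C}_+$, maps $\mathbb C_+$ to itself, and is asymptotic to $-1/z$. Stieltjes inversion gives the remaining assertions.
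\end{proof}

We call $\varrho$ the \emph{density of states}, and we put $K(T)=\int_{-T}^T\varrho(E)\,dE$. At an energy with $v(E)>0$ the numbers $|d_j-\omega(E)|^{-2}$ sum to one. They form the Breit--Wigner profile at $E$, which has width $v(E)$.

\begin{definition}
For $v(E)>0$ and $L\ge1$, the \emph{tail} of the profile is
\[
\tau_L(E)=\sum_{j:\ |d_j-\omega(E)|>Lv(E)}|d_j-\omega(E)|^{-2}.
\]
We call $E$ \emph{$L$-regular} if $v(E)>0$ and $\tau_L(E)\le1/2$.
\end{definition}

\section{Convergence of Wigner matrices}\label{sec:res}

\begin{theorem}\label{thm:exist}
Let $X$ be an infinite Wigner matrix.
\begin{enumerate}[(a)]
\item If \eqref{eq:HS} holds, then almost surely there is a self-adjoint operator $\W$ on $\mathcal H$ such that $H_n\rightsquigarrow\W$.
\item If \eqref{eq:HS} fails, then for all real constants $b_n$ and all $f\in\mathcal H$,
\[
\|(D_n+X_n+b_n-i)^{-1}f\|\to0\quad\text{in probability.}
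\]
In particular, no subsequence converges in law, in the strong resolvent sense, to a self-adjoint operator on $\mathcal H$.
\end{enumerate}
\end{theorem}

Assume \eqref{eq:HS}. List the eigenvalues of $\W$ with multiplicity as $\cdots\le\lambda_k\le\lambda_{k+1}\le\cdots$. The unfolded spacings and the local point process at $E$ are
\[
g_k=\int_{\lambda_k}^{\lambda_{k+1}}\varrho(E)\,dE,\qquad \Xi_E=\sum_k\delta_{\varrho(E)(\lambda_k-E)} .
\]

\begin{theorem}\label{thm:as}
Suppose that the entries of $X$ have moments of all orders, and that
\begin{equation}\label{eq:weyl}
N(T)=\kappa T^\gamma+O(T^{\gamma-\delta})\qquad\text{with }\kappa,\delta>0,\quad 1<\gamma<2 .
\end{equation}
Then almost every realization of $\W$ has the following properties as $T\to\infty$.
\begin{enumerate}[(a)]
\item $\#\{k:|\lambda_k|\le T\}\sim K(T)\sim\kappa T^\gamma$.
\item If $E$ is drawn from $[-T,T]$ with density $\varrho/K(T)$, then $\Xi_E$ converges in law to $\Sine$.
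\item For every $s>0$,
\[
\frac{\#\{k:|\lambda_k|\le T,\ g_k\le s\}}{\#\{k:|\lambda_k|\le T\}}\longrightarrow\int_0^sp_\beta(t)\,dt .
\]
\end{enumerate}
\end{theorem}

The Laplacian of a closed three-manifold satisfies \eqref{eq:weyl} with $\gamma=3/2$ and $\delta=1/2$ \cite{Hor}. Taking $D=-\Delta/t$ gives the following.

\begin{corollary}
Let $M$ be a closed Riemannian three-manifold, let $\xi$ be the integral operator whose kernel is a real symmetrized white noise on $M\times M$, and let $t>0$. After renormalization by a constant, $-\Delta+t\xi$ is a self-adjoint operator on $L^2(M)$. Almost surely its unfolded spacings follow the GOE law $p_1$.
\end{corollary}

In dimension four and higher, Theorem \ref{thm:exist}(b) applies instead. The proof of Theorem \ref{thm:as} uses a result at fixed energies, which needs no Weyl law and also gives information on eigenvectors.

\begin{theorem}\label{thm:local}
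Suppose that \eqref{eq:HS} holds and that the entries have moments of all orders. Let $E_\nu$ be energies such that
\[
v(E_\nu)\to\infty\qquad\text{and}\qquad\lim_{L\to\infty}\limsup_{\nu\to\infty}\tau_L(E_\nu)=0 .
\]
\begin{enumerate}[(a)]
\item $\Xi_{E_\nu}$ converges in law to $\Sine$.
\item Let $\epsilon>0$ and $p\ge1$. For all large $\nu$ and all $j$,
\[
\Big\|\sup_\psi|\langle\psi,e_j\rangle|\Big\|_{L^p}\le\frac{C_{\epsilon,p}\,v(E_\nu)^\epsilon}{|d_j-\omega(E_\nu)|},
\]
where $\psi$ runs over the unit eigenvectors of $\W$ with eigenvalue within $1/v(E_\nu)$ of $E_\nu$, and an empty supremum is zero.
\end{enumerate}
\end{theorem}

\begin{proposition}\label{prop:fence}
Let $d_k=ak^\alpha$ with $a>0$ and $\alpha>1$. Then $\W$ is bounded below. If its eigenvalues are numbered from the bottom, the variables $\lambda_k-d_k$ are tight. Hence $(\lambda_{k+1}-\lambda_k)/(d_{k+1}-d_k)\to1$ in probability.
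\end{proposition}

\begin{remark}
On $L^2[0,1]$, consider $(-d^2/dx^2)^s+\partial_x\partial_y\Gamma$ with the spectral Dirichlet fractional Laplacian. There is no limit for $0<s\le1/4$. The spacings are almost surely those of the GOE for $1/4<s<1/2$, and the levels are asymptotically equally spaced for $s>1/2$. At $s=1/2$ the operator exists, but we do not determine its spacings.
\end{remark}

\begin{remark}
Suppose that $d_j\ge0$ and that the remainder in \eqref{eq:weyl} is $o(T^{2\gamma-2})$. Integration by parts gives $\sigma(u+iv)^2\sim\pi\gamma\kappa u^{\gamma-1}/v$ for $v\asymp u^{\gamma-1}\to\infty$. Hence $\varrho(E)\sim\gamma\kappa E^{\gamma-1}$, and the unfolding is the one given by Weyl's law. Also $\tau_L(E)\to\frac2\pi\arcsin\frac1L$, so Theorem \ref{thm:local} applies to every sequence $E_\nu\to+\infty$.
\end{remark}

\section{Proofs}\label{sec:proofs}

\subsection{Preliminaries}
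We use four known results. Let $x$ be a vector, and $U$ a matrix with $m$ columns, whose entries are independent off-diagonal entries of $X$. Let $A$ be a deterministic matrix. By \cite[Lemma B.26]{BS},
\begin{equation}\label{eq:quad}
\|x^*Ax-\Tr A\|_{L^p}\le C_p\|A\|_\HS,\qquad \big\|\,\|Ax\|\,\big\|_{L^{2p}}\le C_p\|A\|_\HS ,
\end{equation}
if $p\ge2$ and the entries have $2p$ moments. If they have five moments, then by \cite[Theorem 1.1 and (1.4)]{Ver},
\begin{equation}\label{eq:ver}
\E\|AU\|\le C(\sqrt m\,\|A\|+\|A\|_\HS).
\end{equation}
The complex case follows by separating real and imaginary parts. Next, Karamata's theorem \cite[Theorem 1.7.4]{BGT} says that for a positive measure $\mu$ on $\mathbb R$, and $D$ satisfying \eqref{eq:weyl},
\begin{equation}\label{eq:kar}
\int\frac{\mu(dE)}{E^2+y^2}\sim\sigma(iy)^2\quad(y\to\infty)\qquad\Longrightarrow\qquad\mu([-T,T])\sim\kappa T^\gamma .
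\end{equation}
Here $\sigma(iy)^2$ is asymptotic to a constant times $y^{\gamma-2}$. The last result is the independent entry case of \cite[Theorem 2.1 and Corollary 2.6]{EKS}, together with \cite[Proposition 2.2]{AEK}.

\begin{theorem}[\cite{AEK,EKS}]\label{thm:eks}
Suppose that the entries have all moments. To each deterministic $m\times m$ Hermitian matrix $A$, real if $\beta=1$, there corresponds a probability density $p_A$ such that the following hold uniformly in $\|A\|\le C_0$. Here $t_i$ are the eigenvalues of $W_m+A$.
\begin{enumerate}[(i)]
\item The densities $p_A$ are uniformly H\"older continuous.
\item $m^{-1}\sum_iy/(t_i^2+y^2)-\int y\,p_A(t)\,dt/(t^2+y^2)\to0$ in probability as $m\to\infty$, locally uniformly in $y>0$.
\item If $p_A(0)\ge c_0>0$, the correlation functions of $\sum_i\delta_{mp_A(0)t_i}$ converge vaguely to those of $\Sine$. In particular this point process converges in law to $\Sine$.
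\end{enumerate}
\end{theorem}

We also record the usual Schur complement estimate \cite{EY}, in a form free of the dimension.

\begin{lemma}\label{lem:schur}
Let $n\ge2$, $b\in\mathbb R$, $z=E+iy\in\mathbb C_+$ and $G=(D_n+X_n+b-z)^{-1}$. Put
\[
\hat\omega=\hat\omega(z)=z+\Tr G-b,\qquad \Psi=(\Im\hat\omega/y)^{1/2}+1/y .
\]
There are random variables $\xi_j=\xi_j(z)\ge0$ such that
\[
|G_{jj}^{-1}-(d_j-\hat\omega)|\le\xi_j\Psi,\qquad\|Ge_j\|\le|G_{jj}|\,\xi_j\Psi .
\]
They satisfy $\|\xi_j\|_{L^2}\le C$, and $\|\xi_j\|_{L^p}\le C_p$ if the entries have all moments. The constants do not depend on $n,b,z,D$.
\end{lemma}
\begin{proof}
Let $G^{(j)}$ be the resolvent of the minor without index $j$, and let $x$ be the $j$th column of $X_n$ without $x_{jj}$. Then
\[
G_{jj}^{-1}=d_j+b-z+x_{jj}-x^*G^{(j)}x,\qquad \|Ge_j\|^2=|G_{jj}|^2(1+\|G^{(j)}x\|^2).
\]
Also $|\Tr G-\Tr G^{(j)}|\le1/y$, so $\|G^{(j)}\|_\HS^2=\Im\Tr G^{(j)}/y\le\Psi^2$. Since $\Psi\ge1$, we may take
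\[
\xi_j=2+|x_{jj}|+\big(|x^*G^{(j)}x-\Tr G^{(j)}|+\|G^{(j)}x\|\big)/\|G^{(j)}\|_\HS
\]
and apply \eqref{eq:quad} conditionally on the minor.
\end{proof}

\subsection{Construction of the operator}

\begin{lemma}\label{lem:key}
Let $(a_j)$ be a finite or infinite sequence of nonzero complex numbers with $\sigma^2=\sum_j|a_j|^{-2}<\infty$. Put $s_n=\sum_{j\le n}1/a_j$ and $M_n=\diag(a_1,\dots,a_n)+X_n+s_n$. With probability at least $1-C\sigma$, all of the following hold.
\begin{enumerate}[(a)]
\item Every $M_n$ is invertible, and $R_n=M_n^{-1}$ satisfies $\|R_n\|_\HS\le2\sigma$ and $|\Tr R_n-s_n|\le\sigma$.
\item $R_n$ converges in Hilbert--Schmidt norm.
\item If the $a_j$ are real, then $M_n$ has exactly $\#\{j\le n:a_j<0\}$ negative eigenvalues, for every $n$.
\end{enumerate}
\end{lemma}
\begin{proof}
We may assume $\sigma\le1/2$. Let $\mathcal B_{n-1}$ be the event that (a) holds up to index $n-1$. Work on this event, conditionally on $X_{n-1}$. Write $a=a_n$, $R=R_{n-1}$ and $x=(x_{jn})_{j<n}$. Since $\|R/a\|\le2\sigma^2\le1/2$, the matrix $Q=(M_{n-1}+1/a)^{-1}$ exists, and
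\[
\|Q\|_\HS\le4\sigma,\qquad Q-R=-RQ/a,\qquad|\Tr Q-s_n|\le2 .
\]
The Schur complement of the corner in $M_n$ is the pivot $p=a+x_{nn}+s_n-x^*Qx$. By \eqref{eq:quad}, $\E|p-a|^2\le C$. If $p\ne0$, then
\[
R_n=Q+P/p,\qquad P=(e_n-Qx)(e_n^*-x^*Q).
\]
The conditional mean of $P$ is $e_ne_n^*+Q^2$. Its term $Q^2/a$ cancels $Q-R$ to first order, because $Q-R+Q^2/a=-RQ^2/a^2$. Hence
\begin{equation}\label{eq:incr}
R_n-R_{n-1}-\frac{e_ne_n^*}{a}=\frac{Y_n}{a}+Z_n,
\end{equation}
where
\[
Y_n=P-e_ne_n^*-Q^2,\qquad Z_n=-\frac{RQ^2}{a^2}+\Big(\frac1p-\frac1a\Big)P .
\]
Set $Y_n=0$ off $\mathcal B_{n-1}$, and set $Z_n=0$ off $\mathcal B_{n-1}\cap\{|p-a|\le|a|/2\}$. The $Y_n$ are martingale differences. By \eqref{eq:quad} and the Cauchy--Schwarz inequality,
\[
\E\|Y_n\|_\HS^2+\E|\Tr Y_n|^2\le C\sigma^2,\qquad\E\|Z_n\|_\tr\le C|a_n|^{-2}.
\]
The martingale $\sum_n(Y_n,\Tr Y_n)/a_n$ thus has second moment at most $C\sigma^4$, and it converges almost surely. By Doob's inequality its norm stays below $\sigma/2$, except with probability $C\sigma^2$. We have $\sum_n\|Z_n\|_\tr\le\sigma/2$, except with probability $C\sigma$. The probability that $\mathcal B_{n-1}$ holds and $|p-a|>|a|/2$ for some $n$ is at most $C\sigma^2$. Outside these three exceptional events, summing \eqref{eq:incr} proves (a) by induction, and then (b).

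In the real case $M_{n-1}+t/a$ is invertible for $0\le t\le1$, so its inertia does not depend on $t$. The pivot has the sign of $a$. Additivity of inertia under Schur complements gives (c).
\end{proof}

The choice $a_j=d_j-w$ gives $M_n=H_n-h_n(w)$ and $\sigma=\sigma(w)$.

\begin{proof}[Proof of Theorem \ref{thm:exist}]
(a) Apply Lemma \ref{lem:key} with $w=iy$ and $y$ large. We have $h_n(iy)\to z'=h(iy)\in\mathbb C_+$. On the event of the lemma $G_n(h_n(iy))$ converges in Hilbert--Schmidt norm, and so does $G_n(z')$ by the resolvent identity. The identity
\[
G_n(z)-G_m(z)=\big(1+(z-z')G_n(z)\big)\big(G_n(z')-G_m(z')\big)\big(1+(z-z')G_m(z)\big)
\]
extends this to all nonreal $z$. As $\sigma(iy)\to0$, the limits $G(z)$ exist almost surely.

The limits satisfy the resolvent identity and $G(\bar z)=G(z)^*$. So they have a common kernel, and they are the resolvents of a self-adjoint operator on $\mathcal H$ if this kernel is trivial. Let $\Pi$ be the projection onto its orthogonal complement. Then $|\Im z|\,|G(z)_{jj}|\le\|\Pi e_j\|^2$.

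On the event of Lemma \ref{lem:key}, $|\hat\omega(h_n(iy))-iy|=|\Tr R_n-s_n|\le1$. Hence $\Psi\le C$ in Lemma \ref{lem:schur}, which gives, uniformly in $n\ge j$,
\[
\Pb\big(|G_n(h_n(iy))_{jj}^{-1}+iy|>\sqrt y\big)\le C\sigma(iy)+C_j/y .
\]
Let $n\to\infty$ and then $y\to\infty$. Since $\Im h(iy)\sim y$, we get $\|\Pi e_j\|=1$ almost surely. Thus $\Pi=1$.

(b) Use Lemma \ref{lem:schur} with $z=i$ and $b=b_n$, and put $t_j=(1+d_j^2)^{-1}$. On the event $|\hat\omega|\le A$ we have $\sum_j|G_{jj}|^2\le\Im\Tr G\le A$ and $|G_{jj}|^{-2}\le C_A(1+\xi_j^2)/t_j$. On this event, by Cauchy--Schwarz,
\[
\Big(\sum_{j\le n}t_j\Big)^2\le A\sum_{j\le n}t_j^2|G_{jj}|^{-2}\le C_A\sum_{j\le n}t_j(1+\xi_j^2).
\]
So $\Pb(|\hat\omega|\le A)\le C_A/\sum_{j\le n}t_j\to0$. For fixed $j$ it follows that
\[
|G_{jj}|^{-1}\ge|\hat\omega|-|d_j|-\xi_j(|\hat\omega|^{1/2}+1)\to\infty
\]
in probability. Therefore $\|Ge_j\|^2=\Im G_{jj}\to0$. This suffices because $\|G\|\le1$.
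\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:fence}]
Lemma \ref{lem:key}(c) with $w\to-\infty$ shows that the $H_n$ are almost surely bounded below, uniformly in $n$. So the $k$th eigenvalue of $H_n$ tends to $\lambda_k$. Fix $t\ge1$. As $k\to\infty$ we have $\sigma(d_k\pm t)\to1/t$ and $h(d_k\pm t)=d_k\pm t+O(1)$. By Lemma \ref{lem:key}(c) at these two points, for large $k$ we have $h(d_k-t)\le\lambda_k\le h(d_k+t)$ with probability at least $1-C/t$.
\end{proof}

\subsection{A local law}
From now on \eqref{eq:HS} holds and the entries have all moments. Let $E$ be $L$-regular, and abbreviate $\omega=\omega(E)=u+iv$. Let $n$ be so large that $|h_n(\omega)-E|\le1$ and that every $j$ with $|d_j-\omega|\le Lv$ satisfies $j\le n$. This can be arranged uniformly for $E$ in a bounded set. Regularity gives
\[
\sum_{j\le n}\Big(\Im\frac1{d_j-\omega}\Big)^2=\sum_{j\le n}\frac{v^2}{|d_j-\omega|^4}\ge\frac1{2L^2}.
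\]
The last sum in \eqref{eq:id2}, with $w'=\omega$, is at least this large for every $w\in\overline{\mathbb C}_+$. We obtain the stability estimate
\begin{equation}\label{eq:stab}
|w-\omega|\le8L^2|h_n(w)-h_n(\omega)|\qquad\text{whenever }\sigma_n(w)^2\le1+\frac1{4L^2}.
\end{equation}
Letting $n\to\infty$ gives in particular
\begin{equation}\label{eq:lip}
|v(E')-v(E)|\le8L^2|E'-E|\qquad(E'\in\mathbb R).
\end{equation}
Put
\[
\Lambda=\big((H_n-E)^2+v^{-2}\big)^{-1/2},\qquad w_j=\frac v{|d_j-\omega|}.
\]
Then $w_j\le1$ and $\sum_jw_j^2=v^2$.

\begin{proposition}\label{prop:law}
Let $0<\epsilon<1/4$ and $p\ge1$, and let $v\ge v_0(L,\epsilon)$. The following hold with constants depending only on $L,\epsilon,p$ and the entry laws.
\begin{enumerate}[(a)]
\item With probability at least $1-Cv^{-p}$, for all dyadic $y\ge v^{-1+4\epsilon}$,
\[
|\Im\Tr G_n(E+iy)-v|\le C(y+v^{1-\epsilon}).
\]
\item $\big\|\,\|\Lambda e_j\|\,\big\|_{L^p}\le Cv^{4\epsilon}w_j$ and $\|\Lambda_{jj}\|_{L^p}\le Cv^{9\epsilon-1}w_j$ for all $j\le n$.
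\end{enumerate}
\end{proposition}
\begin{proof}
Write $G=G_n$. For $y>0$ put $Y=v+y$ and $q_j=q_j(y)=|d_j-\omega-iy|^{-1}$. Then $q_j\le1/Y$ and $\sum_jq_j^2\le1$. Let $y_0$ be the least dyadic number with $y_0\ge v^{-1+4\epsilon}$. For dyadic $y\ge y_0$, and $\xi_j=\xi_j(E+iy)$, define
\[
\mathcal E_y=\Big\{\max_j\xi_jq_j\le Y^{\epsilon-1},\quad\sum_j\xi_jq_j^2\le Y^\epsilon\Big\}.
\]
Since $\sum_jq_j^r\le Y^{2-r}$ for $r\ge2$, Markov's inequality gives $\Pb(\mathcal E_y^c)\le C_rY^{-r}$ for every $r$.

Suppose that $\mathcal E_{y'}$ holds for all dyadic $y'\ge y$. We prove by downward induction that
\begin{equation}\label{eq:ind}
|\hat\omega(E+iy)-\omega|\le16L^2y+v/2 .
\end{equation}
This is true for large $y$, because $\hat\omega(E+iy)=iy+O(1)$ for a fixed matrix. Assume it at $2y$. Then
\[
\Im\hat\omega(E+2iy)\ge\max(2y,\ v/2-32L^2y)\ge cY,
\]
so $\hat\omega(E+2iy)$ is within bounded hyperbolic distance of $\omega+iy$. The function $\hat\omega$ maps $\mathbb C_+$ analytically to itself. By the Schwarz--Pick lemma, $\hat\omega=\hat\omega(E+iy)$ is also within bounded hyperbolic distance of $\omega+iy$. As $Yy\ge cY^{4\epsilon}$, it follows that
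\[
\Im\hat\omega\asymp Y,\qquad|d_j-\hat\omega|^{-1}\le Cq_j,\qquad\Psi\le C\sqrt{Y/y}\le CY^{1-2\epsilon}.
\]
On $\mathcal E_y$ we therefore have $\xi_j\Psi\le|d_j-\hat\omega|/2$ for all $j$, if $v_0$ is large. Lemma \ref{lem:schur} now gives
\begin{equation}\label{eq:col}
\Big|G_{jj}-\frac1{d_j-\hat\omega}\Big|\le C\Psi\xi_jq_j^2,\qquad\|G(E+iy)e_j\|\le C\xi_jq_j\sqrt{Y/y}.
\end{equation}
Summing the first bound over $j$ gives $|h_n(\hat\omega)-E-iy|\le CY^{1-\epsilon}$. Taking imaginary parts and using \eqref{eq:id1}, we get $\sigma_n(\hat\omega)^2\le1+CY^{-\epsilon}$. So \eqref{eq:stab} applies, and
\[
|\hat\omega-\omega|\le8L^2(y+1+CY^{1-\epsilon}).
\]
For large $v_0$ this implies \eqref{eq:ind}. It also proves (a), by a union bound over $y$.

For (b), fix a dyadic $y\ge y_0$. Let $y_*\ge y$ be the least dyadic number such that $\mathcal E_{y'}$ holds for all dyadic $y'\ge y_*$. For $y'>y$ we have $\Pb(y_*=y')\le C_r(v+y')^{-r}$. By the spectral theorem and \eqref{eq:col} at $y_*$,
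\[
\|G(E+iy)e_j\|\le\frac{y_*}y\|G(E+iy_*)e_j\|\le C\frac{y_*}y\,\xi_j(E+iy_*)\,q_j(y)\sqrt{Y/y}.
\]
Sum over the values of $y_*$ and use H\"older's inequality and $1/y\le v$. This bounds the $L^p$ norm of the left side by $Cq_j(y)\sqrt{Y/y}$. Comparing an arbitrary $y\ge1/v$ with the next dyadic number that is at least $y_0$, we get
\begin{equation}\label{eq:colp}
\big\|\,\|G(E+iy)e_j\|\,\big\|_{L^p}\le Cv^{4\epsilon}q_j(y)\sqrt{Y/y}\qquad(y\ge1/v).
\end{equation}
The case $y=1/v$ is the first bound in (b). For the second, the spectral theorem gives
\[
\Lambda_{jj}\le C\sum_{y\ge1/v\text{ dyadic}}y\,\|G(E+iy)e_j\|^2 .
\]
By \eqref{eq:colp}, the $L^p$ norm of this is at most
\[
Cv^{8\epsilon}\sum_{y\ge1/v\text{ dyadic}}\frac{v+y}{|d_j-\omega|^2+y^2}\le\frac{Cv^{8\epsilon}\log v}{|d_j-\omega|}.\qedhere
\]
\end{proof}

\subsection{Statistics at a fixed energy}

\begin{proof}[Proof of Theorem \ref{thm:local}]
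For some $L_0$, all $E_\nu$ with $\nu$ large are $L_0$-regular. We drop the index $\nu$. An eigenvector as in (b) satisfies $|\langle\psi,e_j\rangle|\le\sqrt2\,v^{-1}\|(\W-E-i/v)^{-1}e_j\|$. So (b) follows from Proposition \ref{prop:law}(b) and Fatou's lemma.

For (a), fix a nonnegative $f\in C_c^\infty(\mathbb R)$. We prove that $\E e^{-\Xi_E(f)}\to\E e^{-\Sine(f)}$. By Theorem \ref{thm:exist} we may replace $\W$ by $H_n$, with $n=n_\nu$ as large as we wish. Fix a small $\theta>0$. Choose $L\ge\max(L_0,\theta^{-4})$ such that $\tau_{\sqrt L}(E)\le\theta^2$ for large $\nu$. Constants below may depend on $L_0$ and $f$, but not on $\theta$ or $L$.

\medskip\noindent\textbf{A spectral gap for the distant levels.}
Let $I=\{j:|d_j-\omega|\le Lv\}$, $m=|I|$ and $J=\{1,\dots,n\}\setminus I$. The weights $|d_j-\omega|^{-2}$ sum to one and are at most $v^{-2}$. Splitting $I$ at distance $\sqrt L\,v$ from $\omega$, we find
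\[
v^2/2\le m\le Lv^2+\theta^2L^2v^2\le2\theta^2L^2v^2,\qquad\sum_{j\in I}|d_j-\omega|^{-1}\le\sqrt m\le2\theta Lv .
\]
On the disc $|w-u|\le Lv/4$ we have $|d_j-w|\ge|d_j-\omega|/2$ for $j\in J$, so $\sum_{j\in J}|d_j-w|^{-2}\le4\theta^2$. Hence the function
\[
g(w)=w+c_n-\sum_{j\in J}\frac1{d_j-w}
\]
satisfies $|g'-1|\le4\theta^2$ on this disc. As $g(\omega)=h_n(\omega)+\sum_{j\in I}(d_j-\omega)^{-1}$, we get
\[
|g(u)-E|\le2v+1+2\theta Lv\le Lv/16 .
\]
So $g(w_0)=E$ for some real $w_0$ with $|w_0-u|\le Lv/8$.

Apply Lemma \ref{lem:key} on the index set $J$ with $a_j=d_j-w$, for $w=w_0$ and $w=w_0\pm Lv/8$. The final matrix is $H_{JJ}-g(w)$, where $H_{JJ}$ is the $J\times J$ block of $H_n$. The signs of the $a_j$ are the same in the three cases. Thus, with probability at least $1-C\theta$, the block $H_{JJ}$ has no eigenvalue between $g(w_0-Lv/8)$ and $g(w_0+Lv/8)$. Moreover $R=(H_{JJ}-E)^{-1}$ then satisfies
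\begin{equation}\label{eq:R}
\|R\|\le\frac{16}{Lv},\qquad\|R\|_\HS\le4\theta,\qquad|\Tr R-(w_0+c_n-E)|\le1 .
\end{equation}

\medskip\noindent\textbf{Elimination of the distant levels.}
The block $U=X_{JI}$ is independent of $R$. Condition on an $R$ satisfying \eqref{eq:R}. By \eqref{eq:ver}, $\E\|RU\|\le C\theta$. We also claim that
\[
\E\|U^*RU-\Tr R\|\le C\theta\sqrt m .
\]
For the diagonal part this follows from \eqref{eq:quad}. The off-diagonal part is four times the average of its $I'\times(I\setminus I')$ block over all subsets $I'\subset I$. This block is $U_{I'}^*(RU_{I\setminus I'})$, where the subscripts select columns. The two factors are independent and the second has rank at most $m$. By \eqref{eq:ver} its expected norm is at most $C\sqrt m\,\E\|RU\|$. This proves the claim.

Let $\mathcal A$ be the event that \eqref{eq:R} holds, $\|RU\|^2\le\theta$, and $\|U^*RU-\Tr R\|\le\sqrt m$. It is independent of $X_{II}$, and $\Pb(\mathcal A)\ge1-C\sqrt\theta$. On $\mathcal A$, for $|t|\le Lv/32$, consider the Schur complement
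\[
S(t)=H_{II}-E-t-U^*(H_{JJ}-E-t)^{-1}U .
\]
We have $S(0)=X_{II}+\sqrt m\,A$, where $A$ does not depend on $X_{II}$, and by \eqref{eq:R}
\[
\sqrt m\,A=(D_{II}-w_0)-(U^*RU-\Tr R)+O(1),\qquad\|A\|\le5L .
\]
Also $-S'(t)=1+U^*(H_{JJ}-E-t)^{-2}U$ lies between $1$ and $1+4\theta$. So each ordered eigenvalue of $S(t)$ decreases in $t$, at a rate between $1$ and $1+4\theta$. The zeros of these functions are exactly the eigenvalues of $H_n-E$ in $|t|\le Lv/32$, with multiplicity.

Let $\ell_i$ be the eigenvalues of $S(0)$. We conclude that the eigenvalues $t_i$ of $H_n-E$ in $[-v,v]$ are matched with distinct $\ell_i$, in such a way that
\begin{equation}\label{eq:match}
t_i\text{ lies between }\ell_i/(1+4\theta)\text{ and }\ell_i,\qquad\text{and every unmatched }\ell_i\text{ has }|\ell_i|>v .
\end{equation}

\medskip\noindent\textbf{Identification of the density.}
Put $\varrho_A=\sqrt m\,p_A(0)$. Let $0<\eta<1/2$, and take a dyadic $y\in[\eta v,2\eta v]$. By Proposition \ref{prop:law}(a), with probability $1-o(1)$,
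\[
\Im\Tr G_n(E+iy)=v+O(y)+o(v).
\]
The eigenvalues at distance more than $v$ from $E$ contribute $O(y)$ to this trace, by the same proposition at a dyadic height in $[v,2v]$. The unmatched $\ell_i$ contribute at most $my/v^2\le L^2y$ to $\sum_iy/(\ell_i^2+y^2)$. So on $\mathcal A$, up to probability $o(1)$, \eqref{eq:match} gives
\[
\sum_i\frac y{\ell_i^2+y^2}=v\big(1+O(\theta)+O(L^2\eta)+o(1)\big).
\]
By Theorem \ref{thm:eks}(i) and (ii), applied conditionally on $A$, the left side is $\pi\varrho_A+o(v)$ in probability, as $\nu\to\infty$ and then $\eta\to0$. Therefore the event
\[
\mathcal A'=\mathcal A\cap\{|\varrho_A/\varrho(E)-1|\le C\theta\}
\]
has probability at least $1-C\sqrt\theta-o(1)$. It is again independent of $X_{II}$.

On $\mathcal A'$ we have $p_A(0)\ge1/(2\pi L)$. By Theorem \ref{thm:eks}(iii), conditionally on the entries outside $I\times I$, the points $\varrho_A\ell_i$ converge to $\Sine$, uniformly on $\mathcal A'$. By \eqref{eq:match},
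\[
\Big|\Tr f\big(\varrho(E)(H_n-E)\big)-\sum_if(\varrho_A\ell_i)\Big|\le C\theta\,\#\{i:|\varrho_A\ell_i|\le C\}.
\]
The count on the right has conditional mean at most $C$ for large $\nu$. Hence
\[
\limsup_\nu\big|\E e^{-\Xi_E(f)}-\E e^{-\Sine(f)}\big|\le C\sqrt\theta ,
\]
and $\theta$ was arbitrary.
\end{proof}

\subsection{Most energies are regular}
In the rest of the paper we assume \eqref{eq:weyl}. Lemma \ref{lem:omega} gives
\[
\int\frac{\varrho(E)\,dE}{E^2+y^2}=\frac{\Im\omega(iy)}y\,\sigma(\omega(iy))^2\sim\sigma(iy)^2 .
\]
So $K(T)\sim\kappa T^\gamma$ by \eqref{eq:kar}. For large $T$ we also have $|\omega(E)|\le2T$ on $[-T,T]$.

\begin{lemma}\label{lem:cover}
For $L\ge8$,
\[
\limsup_{T\to\infty}\frac1{K(T)}\int_{-T}^T\tau_L(E)\varrho(E)\,dE\le CL^{-1/3}.
\]
\end{lemma}
\begin{proof}
Let $r_j=\operatorname{dist}(d_j,\Omega)\ge1$, so that $|r_j-r_k|\le|d_j-d_k|$. If $r_j\le r$, there is $w\in\Omega$ within $r$ of $d_j$. Since $\sigma(w)\le1$, at most $4r^2$ of the $d_k$ lie within $r$ of $d_j$. So an interval of length $r$ contains at most $4r^2$ levels $d_j$ with $r_j\le r$. Summing over such intervals gives
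\begin{equation}\label{eq:thin}
\sum_{j:\,r_j\le r}\frac1{(d_j-x)^2+y^2}\le\frac{Cr}y\qquad(x\in\mathbb R,\ y\ge r).
\end{equation}

The integral in the lemma equals $\sum_j\mu_j(F_j)$, where
\[
F_j=\{E\in[-T,T]:|d_j-\omega(E)|>Lv(E)\}.
\]
The indices with $|d_j|>4T$ contribute at most $4K(T)\sum_{|d_j|>4T}d_j^{-2}=o(K(T))$. For the other indices we claim that, for all $y>0$,
\begin{equation}\label{eq:Fj}
\mu_j(F_j)\le2\sigma(d_j+iy)^2+\frac{2y}{\pi Lr_j}.
\end{equation}
We may assume that $\sigma=\sigma(d_j+iy)<1$. Write $h(d_j+iy)=x+i\eta$, so that $\eta=y(1-\sigma^2)$. The Stieltjes transform of $\mu_j$ at this point is $i/y$. Hence
\[
\int\frac{\eta^2\,\mu_j(dE)}{(E-x)^2+\eta^2}=1-\sigma^2,
\]
which gives $\mu_j(|E-x|>y)\le2\sigma^2$. On $F_j$ the density of $\mu_j$ is at most $1/(\pi Lr_j)$. This proves \eqref{eq:Fj}.

Put $b=L^{1/3}$ and $y=b^2r_j$. The last term of \eqref{eq:Fj} is at most $1/b$. It remains to bound
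\[
\sum_{|d_j|\le4T}\ \sum_k\frac1{(d_k-d_j)^2+b^4r_j^2}.
\]
The terms with $|d_k|>8T$ contribute $o(N(4T))$. For fixed $j$, the terms with $r_k\le br_j$ sum to at most $C/b$, by \eqref{eq:thin}. In the remaining terms $r_j<r_k/b$, so $|d_k-d_j|\ge r_k/2$, and each term is at most $5/((d_k-d_j)^2+r_k^2)$. For fixed $k$ these sum over $j$ to at most $C/b$, again by \eqref{eq:thin}. The total is at most $N(8T)(C/b+o(1))$, and $N(8T)\le CK(T)$.
\end{proof}

\subsection{Concentration and the almost sure law}

\begin{lemma}\label{lem:var}
Fix $L\ge1$ and a nonnegative $f\in C_c^\infty(\mathbb R)$. Let $\mathcal G\subset[-T,T]$ be a deterministic Borel set of $L$-regular energies with $v(E)\ge\log T$. There is $c>0$ such that, for large $T$,
\[
\Var\Big(\frac1{K(T)}\int_{\mathcal G}e^{-\Xi_E(f)}\varrho(E)\,dE\Big)\le T^{-c}.
\]
\end{lemma}
\begin{proof}
For $E\in\mathcal G$, at least $v^2/2$ levels lie within $Lv$ of $u$, and $|u|,v\le2T$. By \eqref{eq:weyl}, in which we may assume $\delta\le1$, their number is at most $C(vT^{\gamma-1}+T^{\gamma-\delta})$. So $v_*=\sup_{\mathcal G}v$ satisfies
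\begin{equation}\label{eq:vstar}
v_*^2\le C(T^{2\gamma-2}+T^{\gamma-\delta}).
\end{equation}
Put $s(E)=\Tr f(\varrho(E)(H_n-E))$ and $F=\int_{\mathcal G}e^{-s(E)}\varrho(E)\,dE$. We show that for every $\epsilon>0$ and all large $n$,
\begin{equation}\label{eq:varF}
\Var F\le CT^\epsilon\big(v_*^2K(T)+1\big).
\end{equation}
Bounded convergence as $n\to\infty$, together with \eqref{eq:vstar} and $\gamma<2$, then proves the lemma. Below, $\epsilon$ is an arbitrarily small exponent that may change from line to line, and integrals in $E$ are over $\mathcal G$.

Resample the entry $x_{jk}$, where $j\le k$, and mark the resulting quantities with a prime. Let $\chi=x_{jk}'-x_{jk}$ and $V=H_n'-H_n$. Put
\[
\alpha_j=\|\Lambda e_j\|+\|\Lambda'e_j\|,\qquad b_j=(\Lambda_{jj}+\Lambda'_{jj})^{1/2}.
\]
The Helffer--Sj\"ostrand formula gives
\[
s(E)=\frac1{\pi\varrho}\int_{\mathbb C}\bar\partial\tilde f(\zeta)\,\Tr G_n(E+\zeta/\varrho)\,d^2\zeta ,
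\]
where $\tilde f$ is a compactly supported extension of $f$ with $|\bar\partial\tilde f(\zeta)|\le C|\Im\zeta|^4$. On its support, $G=G_n(E+\zeta/\varrho)$ satisfies $|G|\le C\Lambda/|\Im\zeta|$, as functions of $H_n$. The rows and columns of $G$ and $G'$ are therefore bounded in norm by $C\alpha_j/|\Im\zeta|$, and their entries by $Cb_jb_k/|\Im\zeta|$. The identities $G'-G=-GVG'=-GVG+GVG'VG$ now give
\begin{gather*}
|s'-s|\le Cv^{-1}|\chi|\,\alpha_j\alpha_k,\\
\Big|s'-s-\varrho\Tr\big(\dot f(\varrho(H_n-E))V\big)\Big|\le Cv^{-1}|\chi|^2(\alpha_jb_k+\alpha_kb_j)^2 ,
\end{gather*}
where $\dot f$ is the derivative of $f$. Since $s,s'\ge0$, it follows that
\[
F'-F=-\Tr(MV)+\mathcal R_{jk},\qquad M=\int e^{-s}\varrho^2\dot f(\varrho(H_n-E))\,dE,
\]
with
\[
|\mathcal R_{jk}|\le C|\chi|^2\int\big((\alpha_jb_k+\alpha_kb_j)^2+v^{-1}\alpha_j^2\alpha_k^2\big)\,dE .
\]

Proposition \ref{prop:law}(b) applies to both $H_n$ and $H_n'$. With H\"older's inequality it yields
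\[
\|\mathcal R_{jk}\|_{L^2}\le CT^\epsilon\int v^{-1}(w_j^2w_k+w_k^2w_j)\,dE .
\]
We have $\int v^{-1}w_j^2\,dE=\pi\mu_j(\mathcal G)\le\pi$. By Cauchy--Schwarz,
\[
\sum_{j,k}\E|\mathcal R_{jk}|^2\le CT^\epsilon\sum_{j,k}\int v^{-1}w_j^2w_k^2\,dE\le CT^\epsilon\int v^3\,dE\le CT^\epsilon v_*^2K(T).
\]

For the linear term, note that $\varrho^2|\dot f(\varrho t)|\le C(t^2+v^{-2})^{-1}\le C(t^2+v_*^{-2})^{-1}$. Hence
\[
\|M\|\le Cv_*,\qquad\|M\|_\tr\le C\int\Tr\Lambda^2\,dE,\qquad|M_{jk}|\le C\int\|\Lambda e_j\|\,\|\Lambda e_k\|\,dE .
\]
The first two bounds give $\E\|M\|_\HS^2\le CT^\epsilon v_*\int v^2\,dE\le CT^\epsilon v_*^2K(T)$. The third gives $\sum_{j,k}\|M_{jk}\|_{L^4}^2\le T^C$. Split according to whether $|\chi|^2\le T^\epsilon$. The complementary event has probability smaller than any power of $T$, so
\[
\sum_{j\le k}\E|\Tr(MV)|^2\le CT^\epsilon\big(v_*^2K(T)+1\big).
\]
The Efron--Stein inequality $\Var F\le\frac12\sum_{j\le k}\E(F'-F)^2$ proves \eqref{eq:varF}.
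\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:as}]
(a) We have already shown that $K(T)\sim\kappa T^\gamma$. Apply Lemma \ref{lem:key}(a) with $w=iy$, take imaginary parts of the trace, and let $n\to\infty$. With probability at least $1-C\sigma(iy)$,
\[
\Im h(iy)\sum_k|\lambda_k-h(iy)|^{-2}=y\sigma(iy)^2+O(1).
\]
Here $h(iy)\sim iy$ and $y\sigma(iy)^2\to\infty$. The failure probabilities are summable along $y=l^A$, $l\in\mathbb N$, if $A$ is large. By Borel--Cantelli and monotonicity in $y$, almost surely $\sum_k(\lambda_k^2+y^2)^{-1}\sim\sigma(iy)^2$. Now apply \eqref{eq:kar}.

(b) Let $P_T$ be the law on $[-T,T]$ with density $\varrho/K(T)$, and fix $\epsilon>0$. By Lemma \ref{lem:cover} and Markov's inequality, there are $L_i$ and $T_i$, $i\ge1$, such that $P_T(\tau_{L_i}>2^{-i})\le\epsilon2^{-i}$ for $T\ge T_i$. Define
\[
\mathcal G_T=\{E\in[-T,T]:\ v(E)\ge\log T,\ \ \tau_{L_i}(E)\le2^{-i}\text{ whenever }T_i\le T\}.
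\]
Since $\gamma>1$, we have $P_T(v<\log T)\le T\log T/K(T)\to0$. So $P_T(\mathcal G_T)\ge1-\epsilon-o(1)$.

Any choice of energies in $\mathcal G_T$, along any sequence $T\to\infty$, satisfies the hypotheses of Theorem \ref{thm:local}. Hence, for nonnegative $f\in C_c^\infty(\mathbb R)$, we have $\E e^{-\Xi_E(f)}\to\E e^{-\Sine(f)}$ uniformly on $\mathcal G_T$. For large $T$ all energies in $\mathcal G_T$ are $L_1$-regular. Apply Lemma \ref{lem:var} and Borel--Cantelli along $T=l^A$ with $A$ large. Almost surely,
\[
\limsup\Big|\int e^{-\Xi_E(f)}P_T(dE)-\E e^{-\Sine(f)}\Big|\le\epsilon
\]
along this sequence. The bound extends to all $T\to\infty$, because $K((l+1)^A)/K(l^A)\to1$. Letting $\epsilon\to0$, and using a countable convergence determining family of functions $f$, proves (b).

(c) Fix a realization for which (a) and (b) hold. Let $k(E)$ be the index of the gap containing $E$. By (b), this gap exists with $P_T$-probability tending to one, and the law of $\varrho(E)(\lambda_{k(E)+1}-\lambda_{k(E)})$ tends to $sp_\beta(s)\,ds$. If $E\in\mathcal G_T$ and this quantity is bounded, then \eqref{eq:lip} shows that it differs from $g_{k(E)}$ by a factor $1+O(v(E)^{-2})$. As $\epsilon$ was arbitrary, $g_{k(E)}$ has the same limit law.

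The $k$th gap has $\varrho$-mass $g_k$. Therefore, for $\phi\in C_c(0,\infty)$,
\[
\frac1{K(T)}\sum_{|\lambda_k|\le T}\phi(g_k)=\int\frac{\phi(g_{k(E)})}{g_{k(E)}}\,P_T(dE)+o(1)\longrightarrow\int_0^\infty\phi(s)p_\beta(s)\,ds ,
\]
where the integrand is zero if the gap does not exist. By (a), the measures $K(T)^{-1}\sum_{|\lambda_k|\le T}\delta_{g_k}$ have total mass tending to one. Their vague limit on $(0,\infty)$ is a probability measure, so they converge weakly. This proves (c).
\end{proof}

\end{document}
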